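# Sharp Iteration Counts for Circulant Preconditioned Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

R. Chan, Nagy and Plemmons showed that circulant preconditioned conjugate gradients solve a Tikhonov regularized Toeplitz least squares problem in a number of steps that is bounded as the order $n$ grows. We determine how this number depends on the regularization parameter $\mu$. Steps are counted in exact arithmetic, at a fixed tolerance, for the worst starting vector and for large $n$. For generating functions of Hölder–Zygmund smoothness $s\ge0$, the worst case is $\mu^{-\gamma+o(1)}$ steps, where $\gamma=\min\{2/(1+s),1/s\}$. For real-valued generating functions and $s>0$, the exponent is $\min\{3/(2+2s),1/s\}$. Since $O(\mu^{-1})$ steps suffice without preconditioning, the preconditioner can be harmful when $s<1$. We then show that for $s>0$ a circulant truncated at the level $\mu^{s/(1+s)}$ needs only $O(\mu^{-1/(1+s)}\log(1/\mu))$ steps. Up to logarithmic factors, this is optimal among all circulants if the number of Toeplitz blocks is unrestricted. For a single block it is optimal among all functions of the modulus of T. Chan's circulant.

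**Abbreviated Title.** Iteration Counts for Tikhonov Regularization.

**Key Words.** Toeplitz least squares, Tikhonov regularization, circulant preconditioner, conjugate gradients, lower bounds.

**AMS Subject Classifications.** 65F08, 65F10, 65F22, 15B05

## 1 Introduction

The conjugate gradient method solves a least squares problem through products with the data matrix and its adjoint, so it is attractive when these products are cheap. One such case is the Tikhonov problem

$$
\min_x\left\|\begin{bmatrix}b\\0\end{bmatrix}-T_\mu x\right\|,\qquad
T_\mu=\begin{bmatrix}T\\ \mu I\end{bmatrix},\qquad
T=\begin{bmatrix}T_1\\ \vdots\\ T_k\end{bmatrix}.\tag{1}
$$

Here $0<\mu\le1/2$, and $T_j$ is the $n$-by-$n$ Toeplitz matrix generated by a continuous function $f_j$ on the unit circle. We write $f=(f_1,\dots,f_k)^T$.

Circulant preconditioning of Toeplitz systems goes back to Strang [18]. For (1), R. Chan, Nagy and Plemmons [2] take T. Chan's circulant approximation $C_j$ of each block [8]. Applied to $T_\mu$, their construction gives

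$$
C_\mu=(C^2+\mu^2I)^{1/2},\qquad C=\Big(\sum_{j=1}^kC_j^*C_j\Big)^{1/2}.\tag{2}
$$

A step costs $O(kn\log n)$ operations. They prove that, for fixed $k$ and $\mu$, the number of steps stays bounded as $n\to\infty$.

For fixed $\mu$, however, the unpreconditioned method also takes a bounded number of steps, namely $O(1/\mu)$. In applications $\mu$ is small. We therefore ask *whether (2) still helps as $\mu\to0$, and whether another circulant does better.*

Earlier work treats neighboring questions. R. Chan and Yeung [7] relate superlinear convergence to smoothness for a fixed positive generating function. Generating functions with zeros are studied without regularization, and in terms of $n$, by Tyrtyshnikov [19] and by R. Chan, Potts and Steidl [4]. A second circulant for least squares is analyzed in [3], again as $n\to\infty$. Hanke, Nagy and Plemmons [14] introduced truncated circulants for regularization by early stopping, see also [11, 12]. Among negative results, Serra Capizzano and Tyrtyshnikov [17] bound the number of outliers for multilevel matrices, and Dereziński, Epperly and Meyer [9] bound the number of matrix-vector products for unstructured systems. We know of no earlier sharp bound in terms of $\mu$ for (2), or for the best circulant preconditioner of (1).

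To state our results, fix a tolerance $0<\tau\le1/2$. For an invertible preconditioner $W$, let $N(W)$ be the least $j$ such that the conjugate gradient iterates for $T_\mu W^{-1}$ satisfy

$$
\|T_\mu(x-x^{(j)})\|\le\tau\|T_\mu(x-x^{(0)})\|
$$

for every starting vector $x^{(0)}$, where $x$ solves (1). Arithmetic is exact throughout.

Let $\|f\|_\infty$ be the maximum of the Euclidean norm $|f|$. Let $E_J(f)$ be the distance in this norm from $f$ to the trigonometric polynomials of degree at most $J$. For $s\ge0$, let $\mathcal C^s$ consist of the continuous $f$ with

$$
\|f\|_{(s)}=\|f\|_\infty+\sup_{J\ge0}(J+1)^sE_J(f)<\infty .
$$

Thus $\mathcal C^0$ is the class of all continuous functions, which is the class used in [2]. For $s>0$, $\mathcal C^s$ is the Hölder–Zygmund class of order $s$, see [10]. Table 1 gives the worst-case exponent $\gamma$ in $N(W)=\mu^{-\gamma+o(1)}$ over $\mathcal C^s$. Here $n$ is sufficiently large for each $\mu$, and $1/0=\infty$.

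| Preconditioner | Generating function | Exponent |
|---|---|---|
| none | complex, $s\ge0$ | at most $1$ |
| $C_\mu$ | complex, $s\ge0$ | $\min\{2/(1+s),\,1/s\}$ |
| $C_\mu$ | real-valued, $s>0$ | $\min\{3/(2+2s),\,1/s\}$ |
| truncated circulant | complex, $s>0$ | $1/(1+s)$ |
| best circulant, $k$ unrestricted | complex, $s>0$ | $1/(1+s)$ |

Table 1. Worst-case exponents. In the last two rows the worst case is taken over $\|f\|_{(s)}\le1$ for each $\mu$ and $n$.

Each exponent for $C_\mu$ is attained with one block, by a function that depends on neither $\mu$ nor $n$. Hence $C_\mu$ can lose to the unpreconditioned method by a power of $\mu$ when $s<1$, and for Hermitian $T$ when $s<1/2$. For merely continuous $f$ it can take $\mu^{-2+o(1)}$ steps. The optimal preconditioner is the truncated circulant of [14], provided that it is truncated far above $\mu$.

The paper is arranged as follows. In §2 we bound the number and size of the outlying singular values. In §3 we show how to place outliers at prescribed positions. The exponents for $C_\mu$ are derived in §4. The truncated circulant and its optimality are treated in §5, and §6 contains concluding remarks.

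## 2 Properties of the Regularized Preconditioner

In this section we compare $\|Tx\|$ with $\|Cx\|$. We identify $x\in\mathbb C^n$ with the polynomial $x(z)=\sum_{l=0}^{n-1}x_lz^l$. The symbol $\|\cdot\|$ denotes the Euclidean norm, the norm of $L^2$ on the circle with normalized measure, or the induced operator norm. Let $P$ and $P_n$ be the projections onto the frequencies $l\ge0$ and $0\le l<n$.

The eigenvalues of $C_j$ are the values, at the $n$th roots of unity $\omega$, of the Fejér mean

$$
F_nf_j(z)=\sum_{|l|<n}(1-|l|/n)\hat f_j(l)z^l,
$$

see [6]. Therefore

$$
\|Tx\|=\|P_n(fx)\|,\qquad \|Cx\|^2=\frac1n\sum_\omega|F_nf(\omega)|^2|x(\omega)|^2 .\tag{3}
$$

By Fejér's theorem, $\|f-F_nf\|_\infty\to0$. More precisely, comparison with a best approximation of degree $J<n$ gives

$$
\|f-F_nf\|_\infty\le2E_J(f)+2J(J+1)\|f\|_\infty/n .
$$

So for $s>0$ the convergence is uniform over $\|f\|_{(s)}\le1$ and over $k$.

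Let $X_J$ be the space of vectors whose first $J$ and last $J$ entries vanish. Its codimension is at most $2J$. Put

$$
\epsilon_J=2E_J(f)+\|f-F_nf\|_\infty,\qquad r_J=1+\epsilon_J/\mu .
$$

**Lemma 1** *For all $x\in X_J$,*

$$
\big|\,\|Tx\|-\|Cx\|\,\big|\le\epsilon_J\|x\|.\tag{4}
$$

*At most $2J$ singular values of $T_\mu C_\mu^{-1}$ are larger than $r_J$, and at most $2J$ are smaller than $1/r_J$.*

**Proof:** Let $q$ be a best approximation of degree $J$ to $f$. For $x\in X_J$, the product $qx$ is a polynomial of degree less than $n$. Hence

$$
\|P_n(qx)\|^2=\frac1n\sum_\omega|q(\omega)|^2|x(\omega)|^2 .
$$

Replacing $f$ and $F_nf$ by $q$ in (3) gives (4). It follows that $\|T_\mu x\|$ and $\|C_\mu x\|$ differ by at most $\epsilon_J\|x\|$. Both are at least $\mu\|x\|$, so their ratio lies in $[1/r_J,r_J]$ on $X_J$. The Courant–Fischer theorem gives the counts. □

Taking $J=0$ shows that the smallest singular value is at least a constant times $\mu$. For Hermitian blocks more is true.

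**Lemma 2** *Let $f\in\mathcal C^s$, $s>0$, have real-valued components. There is $c>0$, depending only on $f$, such that for each $\mu$ and all sufficiently large $n$,*

$$
\sigma_{\min}(T_\mu C_\mu^{-1})\ge c\mu^{1/2}.
$$

**Proof:** The conjugate function of a Hölder continuous function is bounded [20]. Hence $f_j=a_j+\bar a_j$ with $a_j$ bounded and analytic in the disc. Put $a=(a_1,\dots,a_k)^T$. For any polynomial $y$ in $z$,

$$
\|fy\|^2=2\,\mathrm{Re}\sum_j\langle f_jy,a_jy\rangle\le2\|a\|_\infty\|P(fy)\|\,\|y\|,\tag{5}
$$

because $a_jy$ has only nonnegative frequencies.

Let $D$ be the diagonal matrix whose entries equal 1 on the first third of the indices, equal 0 on the last third, and are linear in between. Let $\|x\|=1$ and $y=Dx$. As $n\to\infty$ we have, uniformly in $x$,

$$
\|Ty\|\le\|Tx\|+o(1),\qquad \|P(fy)\|=\|Ty\|+o(1),\qquad \|Cy\|=\|fy\|+o(1).
$$

By uniform approximation it suffices to check these relations when $f$ is a trigonometric polynomial. The first then holds because $\|T_jD-DT_j\|=O(1/n)$. The other two follow from (3), since for large $n$ the frequencies of $fy$ are less than $n$ and lie in a set of $n$ consecutive integers.

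Now (5) gives $\|CDx\|^2\le2\|a\|_\infty\|Tx\|+o(1)$. Reversing the order of the coordinates replaces $f(z)$ by $f(\bar z)$ and gives the same bound for $(I-D)x$. For large $n$, therefore,

$$
\|C_\mu x\|^2\le8\|a\|_\infty\|Tx\|+2\mu\le(8\|a\|_\infty+2)\,\|T_\mu x\|^2/\mu ,
$$

where we used $\|T_\mu x\|\ge\max\{\|Tx\|,\mu\}$. □

## 3 Spectrum of $T_\mu C_\mu^{-1}$

In this section $k=1$. As in R. Chan and Strang [5], we pass to a limiting operator that describes the corners of the matrix. Let $Q=I-P$ and $w=|f|^2+\mu^2$. On $L^2$ define

$$
\mathcal T(f)=PfP+QfQ,\qquad
\mathcal G(f)=w^{-1/2}\big(\mathcal T(f)^*\mathcal T(f)+\mu^2I\big)w^{-1/2}.
$$

The operator $\mathcal G(f)$ is positive and invertible. Let $\Sigma(f)$ be the set of positive square roots of the points of its spectrum.

**Lemma 3** *Fix $\mu$. Let $T$ be generated by a continuous function $f^{(n)}$, where $f^{(n)}\to f$ uniformly. For each $\sigma\in\Sigma(f)$, the distance from $\sigma$ to the singular values of $T_\mu C_\mu^{-1}$ tends to zero as $n\to\infty$.*

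**Proof:** Read the indices modulo $n$, so that $\mathbb C^n$ becomes the span of the $z^l$ with $-n/2<l\le n/2$. Extend all matrices by zero to $L^2$. If the generating function $g$ and the vector $x$ are fixed trigonometric polynomials, then $Tx=\mathcal T(g)x$ and $T^*x=\mathcal T(g)^*x$ for large $n$. By uniform approximation, in our case $T\to\mathcal T(f)$ and $T^*\to\mathcal T(f)^*$ strongly.

In the same way, circulants whose eigenvalues are uniformly within $o(1)$ of $u(\omega)$, with $u$ continuous, converge strongly to multiplication by $u$. Thus $C_\mu^{-1}T_\mu^*T_\mu C_\mu^{-1}\to\mathcal G(f)$ strongly. An approximate eigenvector of $\mathcal G(f)$ is then an approximate eigenvector of these self-adjoint operators for large $n$. The extension adds only the point 0 to their spectra, so the claim follows. □

The next lemma shows that a short arc of $f$ can force a singular value, whatever $f$ does elsewhere.

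**Lemma 4** *Let $f$ and $g$ be continuous and bounded by 1 in modulus, and let $L$ be a positive integer. Suppose that $f(z)=g(z^L)$ on an arc of length $\ell$, where*

$$
2\sqrt L\;2^{-L\ell/(4\pi)}\le\mu^4.\tag{6}
$$

*Then every point of $\Sigma(g)$ is within $3\mu$ of $\Sigma(f)$.*

**Proof:** Let $z_0$ be the midpoint of the arc. Put $q=\lceil4\pi/\ell\rceil$, $m=\lfloor L\ell/(4\pi)\rfloor$ and

$$
\chi_0(z)=\Big(\frac1q\sum_{l=0}^{q-1}(z/z_0)^l\Big)^m .
$$

This polynomial has degree less than $L$. Outside the arc, $|\chi_0|\le(q\sin(\ell/4))^{-m}\le2^{-m}$. Also $\|\chi_0\|\ge L^{-1/2}$, because $\chi_0(z_0)=1$. By (6), $\chi=\chi_0/\|\chi_0\|$ satisfies $|\chi|\le\mu^4$ outside the arc.

Define $(V\psi)(z)=\chi(z)\psi(z^L)$. The frequencies of $Vz^l$ lie in $[lL,(l+1)L)$. Hence $V$ is an isometry that commutes with $P$ and $Q$. If a bounded function $u$ vanishes on the arc, then $\|uV\|\le\mu^4\|u\|_\infty$. Consequently

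$$
\|\mathcal T(f)V-V\mathcal T(g)\|\le2\mu^4,\qquad
\|\mathcal T(f)^*V-V\mathcal T(g)^*\|\le2\mu^4,
$$

$$
\|(|f|^2+\mu^2)^{-1/2}V-V(|g|^2+\mu^2)^{-1/2}\|\le\mu^3 .
$$

The operators $\mathcal T(f)$ and $\mathcal T(g)$ have norm at most 1, and the two multipliers have norm at most $1/\mu$. Moving $V$ through the factors of $\mathcal G(f)$ one at a time, we obtain

$$
\|\mathcal G(f)V-V\mathcal G(g)\|\le9\mu^2 .
$$

Apply this to approximate eigenvectors of $\mathcal G(g)$. Since $\mathcal G(f)$ is self-adjoint, each $\sigma\in\Sigma(g)$ has a partner $\sigma'\in\Sigma(f)$ with $|\sigma-\sigma'|^2\le|\sigma^2-\sigma'^2|\le9\mu^2$. □

We shall use only the endpoints of $\Sigma(hg)$, where $h>0$ is an amplitude. They depend on $h$ and $\mu$ only through $t=h/\mu$. We denote them by $\sigma_-(g,t)$ and $\sigma_+(g,t)$. They are the infimum and supremum over $x\ne0$ of

$$
\left(\frac{t^2\|\mathcal T(g)x\|^2+\|x\|^2}{t^2\|gx\|^2+\|x\|^2}\right)^{1/2}.\tag{7}
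$$

**Lemma 5** *Let $g$ be continuous with $\|g\|_\infty\le1$. Then*

$$
(1+t)^{-1}\le\sigma_-(g,t)\le1\le\sigma_+(g,t)\le1+t,\qquad
\left|\log\frac{\sigma_\pm(g,t')}{\sigma_\pm(g,t)}\right|\le\left|\log\frac{t'}t\right|.\tag{8}
$$

*Moreover:*

*(i) if $g=\bar z$, then $\sigma_-(g,t)\le1/t$;*

*(ii) if $g=\mathrm{Re}\,z$, then $\sigma_-(g,t)\le(5/t)^{1/2}$;*

*(iii) if $g\ge0$ vanishes on an arc but not identically, then $\sigma_+(g,t)\ge ct$ for some $c=c(g)>0$.*

**Proof:** The outer bounds in (8) are immediate from (7). For the inner bounds take $x=z^m$ and let $m\to\infty$. For $t'>t$, replacing $t$ by $t'$ multiplies both the numerator and the denominator in (7) by factors in $[1,(t'/t)^2]$. This proves the last inequality in (8).

For (i), take $x=1$.

For (ii), we may assume $t\ge1$. Take $x=1/(1+\rho z^2)$ with $\rho=1-1/t$. Then $2gx=\bar z+zx/t$. Hence $t\|\mathcal T(g)x\|=\|x\|/2$ and $\|gx\|\ge1/2$. Since $\|x\|^2=1/(1-\rho^2)\le t$, the bound follows.

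For (iii), let $x$ be the indicator function of the arc, so that $gx=0$. The function $Px$ is a nonzero element of the Hardy space $H^2$, and so it is nonzero almost everywhere. Therefore

$$
\langle\mathcal T(g)x,x\rangle=\int g|Px|^2+\int g|Qx|^2>0 ,
$$

and we may take $c=\|\mathcal T(g)x\|/\|x\|$. □

## 4 Convergence Rate for Small $\mu$

For a finite set $S\subset(0,\infty)$, let $d(S)$ be the least degree of a real polynomial $p$ with

$$
p(0)=1,\qquad|p(\sigma^2)|\le\tau\quad\text{for all }\sigma\in S .
$$

The minimax polynomial bound for conjugate gradients is attained, at any given step, by some starting vector, see Greenbaum [13]. Hence $N(W)=d(S)$, where $S$ is the set of singular values of $T_\mu W^{-1}$.

For upper bounds we treat outliers by linear factors, as in Axelsson and Lindskog [1]. We also use the Chebyshev polynomial for an interval $[a^2,b^2]$, normalized to equal 1 at the origin. Its zeros lie in the interval, and in degree $j$ its modulus there is at most $2e^{-2ja/b}$. In particular $N(I)=O(1/\mu)$.

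For lower bounds we need the next lemma. The damping factor in its proof is a device of Paturi [16].

**Lemma 6** *If every point of $[0,M]$ is within $\delta$ of $S$, then $d(S)\ge M/(40\delta)$.*

**Proof:** By scaling, let $M=1$. Since $d(S)\ge1$, we may assume $\delta\le1/20$. Let $p$ attain $d(S)$, and put

$$
m=2d(S),\qquad u(x)=p(x^2),\qquad v(x)=u(x)(1-x^2)^m .
$$

Let $B=|v(x_0)|$ be the maximum of $|v|$ on $[-1,1]$, with $x_0\ge0$. Then $B\ge v(0)=1$. Chebyshev's growth inequality [10] gives

$$
\max_{[-1,1]}|u|\le4^m\max_{[-1/2,1/2]}|u|\le(16/3)^mB .
$$

Hence $1-x_0^2\ge3/16$. Choose $\sigma\in S$ within $\delta$ of $x_0$. Between $\sigma$ and $x_0$ we have $(1-x^2)^{1/2}\ge0.3$. As $v$ has degree $3m$, Bernstein's inequality gives $|v'|\le10mB$ there. Thus

$$
B\le|v(\sigma)|+10m\delta B\le B/2+10m\delta B ,
$$

and so $m\ge1/(20\delta)$. □

We treat two cases together. In the *complex case*, $s\ge0$ and $\beta=1$. In the *real case*, $s>0$, all $f_j$ are real-valued and $\beta=1/2$. Put

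$$
\gamma=\min\Big\{\frac{1+\beta}{1+s},\ \frac1s\Big\}.
$$

The first expression gives the minimum when $s\le1/\beta$.

**Theorem 1** *In either case, let $f\in\mathcal C^s$. There is a constant $c=c(f,s,\tau)$ such that, for each $\mu$ and all sufficiently large $n$,*

$$
N(C_\mu)\le c\,\mu^{-\gamma}.
$$

**Proof:** Take $n$ so large that $\|f-F_nf\|_\infty\le\mu$. Then

$$
r_J\le2+2\|f\|_{(s)}(J+1)^{-s}/\mu .\tag{9}
$$

Suppose first that $s\le1/\beta$, so that $\gamma\ge\beta$ and $s\gamma-1=\beta-\gamma$. By Lemma 1 or Lemma 2, all singular values are at least $c_0\mu^\beta$ for large $n$, with $c_0>0$ independent of $\mu$. Take $J=\lceil\mu^{-\gamma}\rceil$, so that $r_J=O(\mu^{\beta-\gamma})$.

For each of the at most $2J$ singular values $\sigma>r_J$, use the factor $1-\lambda/\sigma^2$. These factors lie in $[0,1]$ for $0\le\lambda\le r_J^2$. Multiply them by a Chebyshev polynomial for $[c_0^2\mu^{2\beta},r_J^2]$. The total degree required is $O(J+r_J\mu^{-\beta})=O(\mu^{-\gamma})$.

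Suppose now that $s>1/\beta$. Take $J=\lceil\mu^{-1/s}\rceil$ and $c_1=2+2\|f\|_{(s)}$. By (9), $r_j\le c_1(J/(j+1))^s$ for $0\le j<J$. By Lemma 1, at most $2J$ singular values lie on each side of $[1/c_1,c_1]$. Taking $j=\lfloor(l-1)/2\rfloor$ shows also that, for $l\le2J$, the $l$th smallest singular value is at least $c_1^{-1}(l/(2J))^s$.

Use a linear factor for every singular value outside $[1/c_1,c_1]$. On $[c_1^{-2},c_1^2]$ the product of these factors has modulus at most

$$
\prod_{l=1}^{2J}c_1^4(2J/l)^{2s}\le(c_1^4e^{2s})^{2J}.
$$

A Chebyshev polynomial of degree $O(J)$ for this interval reduces the product below $\tau$. □

**Theorem 2** *In either case, there is a scalar function $f\in\mathcal C^s$, independent of $\mu$ and $n$, such that*

$$
\liminf_{n\to\infty}N(C_\mu)\ge\mu^{-\gamma+o(1)}\qquad\text{as }\mu\to0 .
$$

**Proof:** We first construct $f$. For $j\ge3$, choose disjoint arcs $I_j$ of length $1/(j\log^2j)$. Let $b_j$ be rescaled copies of one smooth cutoff function, with $0\le b_j\le1$, supported in $I_j$ and equal to 1 on its middle half. Put

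$$
L_j=\lceil j\log^4j\rceil,\qquad h_j=j^{-s}(\log j)^{-4s-1}.
$$

For even $j$, let $g_j=\bar z$ in the complex case and $g_j=\mathrm{Re}\,z$ in the real case. For odd $j$, let $g_j$ be one fixed smooth function as in Lemma 5(iii). Define

$$
f(z)=\sum_{j\ge3}h_j\,b_j(z)\,g_j(z^{L_j}).
$$

The supports are disjoint and $h_j\to0$, so $f$ is continuous and $\|f\|_\infty\le1$.

To check smoothness, fix an integer $m>s$. The $m$th derivative of the $j$th term is $O(h_jL_j^m)$, and $h_j=O(L_j^{-s})$. The terms with $L_j>J+1$ therefore sum to $O((J+1)^{-s})$. The sum of the remaining terms has $m$th derivative $O((J+1)^{m-s})$. Jackson's inequality [10],

$$
E_J(g)\le c_m(J+1)^{-m}\|g^{(m)}\|_\infty,\tag{10}
$$

now shows that $f\in\mathcal C^s$.

Next we locate singular values. On the middle half of $I_j$ we have $f(z)=h_jg_j(z^{L_j})$, and the length $\ell$ of this arc satisfies $L_j\ell\ge\frac12\log^2j$. Thus (6) holds for all $j\ge j_1$, where

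$$
j_1=\exp O\big(\sqrt{\log(1/\mu)}\big)=\mu^{-o(1)}.
$$

Put $u_j=\sigma_-(g_j,h_j/\mu)$ for even $j$, and $u_j=\sigma_+(g_j,h_j/\mu)$ for odd $j$. By Lemmas 3 and 4, any finitely many $u_j$ with $j\ge j_1$ are within $4\mu$ of singular values of $T_\mu C_\mu^{-1}$ once $n$ is large. Since $h_j/h_{j+2}=1+O(1/j)$, (8) gives

$$
\lim_{j\to\infty}u_j=1,\qquad|u_{j+2}-u_j|=O(u_j/j),\tag{11}
$$

with a constant independent of $\mu$.

Let $\alpha=\min\{\beta,1/s\}$. For even $j\le\mu^{-2}$, Lemma 5 gives

$$
u_j\le\mu^{-o(1)}\min\{1,(\mu j^s)^\beta\}\le\mu^{-o(1)}(\mu j^s)^\alpha\le\mu^{\alpha-o(1)}j ,
$$

uniformly in $j$. For larger even $j$ we have $u_j/j\le\mu^2$. So the sequence of $u_j$ with even $j\ge j_1$ starts below $\mu^{\alpha-o(1)}$, moves in steps of at most $\mu^{\alpha-o(1)}$, and tends to 1. Hence, for large $n$, every point of $[0,1]$ is within $\mu^{\alpha-o(1)}$ of a singular value. If $s\ge1/\beta$, then $\alpha=\gamma$, and Lemma 6 completes the proof.

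If $s<1/\beta$, then $\alpha=\beta<\gamma$. Let $j_2$ be the first odd integer exceeding $\mu^{-\gamma}$. For small $\mu$ we have $j_2\ge j_1$, and $h_{j_2}/\mu=\mu^{\beta-\gamma+o(1)}$. Lemma 5 gives

$$
M:=u_{j_2}\ge\mu^{\beta-\gamma+o(1)},\qquad
\frac{u_j}{j}\le\frac{1+h_{j_2}/\mu}{j_2}\le\mu^{\beta-o(1)}\quad\text{for odd }j\ge j_2 .
$$

By (11), these odd terms pass from $M$ to 1 in steps of at most $\mu^{\beta-o(1)}$. Thus, for large $n$, every point of $[0,M]$ is within $\mu^{\beta-o(1)}$ of a singular value. Lemma 6 gives the result. □

This proof uses the preconditioner only through Lemma 3. The lower bound therefore holds for *any* positive definite circulants whose eigenvalues approach $(|f(\omega)|^2+\mu^2)^{1/2}$ uniformly as $n\to\infty$. Replacing the Fejér mean by a more accurate approximation does not help.

## 5 Truncated Circulant Preconditioners

A large outlier costs one linear factor. A small outlier costs more, because its factor is large on the rest of the spectrum. We now choose a circulant that produces no small outliers, at the price of splitting the spectrum into two intervals.

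For a threshold $\nu\ge\mu$, put $\Lambda=\max\{\|C\|,\nu\}$ and

$$
W_\nu=\varphi(C),\qquad
\varphi(t)=\begin{cases}t/\Lambda,&t\ge\nu,\\ 1,&t<\nu.\end{cases}
$$

Apart from the scaling by $\Lambda$, this is the preconditioner of Hanke, Nagy and Plemmons [14]. They designed it to keep noise out of the early iterates of an unregularized problem. Here we apply it to (1) and iterate to convergence. A step again costs $O(kn\log n)$ operations.

**Lemma 7** *Suppose that $\epsilon_J\le\nu/2$. Then all singular values of $T_\mu W_\nu^{-1}$ are at least $\mu$, and all but at most $6J$ of them lie in*

$$
[\mu,2\nu]\cup[\Lambda/2,2\Lambda].
$$

**Proof:** Write $\rho(x)=\|T_\mu x\|/\|W_\nu x\|$. Since $\|W_\nu\|\le1$, we have $\rho\ge\mu$. Let $\mathcal L$ be spanned by the eigenvectors of $C$ with eigenvalues less than $\nu$. We apply (4) on three subspaces.

On $\mathcal L\cap X_J$ we have $W_\nu x=x$ and $\|Tx\|\le\frac32\nu\|x\|$, so $\rho\le2\nu$. Hence at least $\dim\mathcal L-2J$ singular values are at most $2\nu$.

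On $\mathcal L^\perp\cap X_J$ we have $\|W_\nu x\|=\|Cx\|/\Lambda$ and $\|Tx\|\ge\frac12\|Cx\|$, so $\rho\ge\Lambda/2$. Hence at least $n-\dim\mathcal L-2J$ singular values are at least $\Lambda/2$. It follows that at most $4J$ of them satisfy $2\nu<\sigma<\Lambda/2$.

Finally, both $\|Cx\|$ and $\nu\|x\|$ are at most $\Lambda\|W_\nu x\|$ for every $x$. On $X_J$ this gives $\rho^2\le(\frac94+1)\Lambda^2$. Hence at most $2J$ singular values exceed $2\Lambda$. □

A second, distant interval costs only a logarithmic factor in the degree. This principle is familiar for multiscale problems, see for instance Kelner et al. [15].

**Theorem 3** *Let $f\in\mathcal C^s$ with $s>0$, and let $\nu=\mu^{s/(1+s)}$. Whenever $n$ is so large that $\|f-F_nf\|_\infty\le\nu/4$,*

$$
N(W_\nu)\le c\,\mu^{-1/(1+s)}\log(1/\mu).
$$

*The constant $c$ depends only on $s$, $\tau$ and an upper bound for $\|f\|_{(s)}$. In particular it does not depend on $k$.*

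**Proof:** Take $J=\lceil(8\|f\|_{(s)}/\nu)^{1/s}\rceil$, so that Lemma 7 applies. Let $p_1$ be the Chebyshev polynomial for $[\mu^2,4\nu^2]$ of degree $d_1=\lceil(\nu/\mu)\log(2/\tau)\rceil$. Let $p_2$ be the product of the factors $1-\lambda/\sigma^2$ over the exceptional singular values, all of which exceed $2\nu$. Let $p_3=(1-\lambda/(4\Lambda^2))^{d_3}$, where

$$
d_3=\Big\lceil16\big((d_1+6J)\log(4\Lambda^2/\mu^2)+\log(1/\tau)\big)\Big\rceil .
$$

On $[\mu^2,4\nu^2]$ we have $|p_1|\le\tau$ and $|p_2p_3|\le1$. All zeros of $p_1p_2$ are at least $\mu^2$. On $[\Lambda^2/4,4\Lambda^2]$, therefore,

$$
|p_1p_2p_3|\le(4\Lambda^2/\mu^2)^{d_1+6J}e^{-d_3/16}\le\tau .
$$

Thus $N(W_\nu)\le d_1+6J+d_3$. Both $d_1$ and $J$ are $O(\mu^{-1/(1+s)})$, and $\Lambda\le\max\{\|f\|_\infty,1\}$. □

To show that the exponent cannot be lowered, we must allow for circulants that spread the spectrum in an arbitrary way. The next lemma says that widening the gaps never speeds up convergence.

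**Lemma 8** *Let $S=\{\sigma_l\}$ and $\tilde S=\{\tilde\sigma_l\}$, $1\le l\le n$, consist of positive numbers with*

$$
1\le\tilde\sigma_{l+1}/\tilde\sigma_l\le\sigma_{l+1}/\sigma_l\qquad(1\le l<n).
$$

*Then $d(\tilde S)\le d(S)$.*

**Proof:** Put $m=d(S)$, and take any $m+1$ indices at which the $\tilde\sigma_l$ are distinct. Lagrange interpolation at the origin gives

$$
\frac1\tau\le\sum_l\prod_{j\ne l}\Big|1-\frac{\sigma_l^2}{\sigma_j^2}\Big|^{-1}
\le\sum_l\prod_{j\ne l}\Big|1-\frac{\tilde\sigma_l^2}{\tilde\sigma_j^2}\Big|^{-1},
$$

where $j$ and $l$ run over these indices. The second inequality holds because each ratio $\tilde\sigma_l/\tilde\sigma_j$ lies between 1 and $\sigma_l/\sigma_j$.

By interpolating values of equal modulus and suitable signs, we obtain a polynomial of degree at most $m$ that equals 1 at the origin and has modulus at most $\tau$ at these $m+1$ points $\tilde\sigma_l^2$. For fewer distinct points such a polynomial exists trivially. The real polynomials of degree at most $m$ with value 1 at the origin form an affine space of dimension $m$. Helly's theorem now gives one polynomial that serves for all of $\tilde S$. □

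**Theorem 4** *Let $s>0$, and let $\mu$ be sufficiently small. The following hold with an absolute constant $c>0$.*

*(a) There is a function $f$, depending on $\mu$, with $k=O(\mu^{-1/(1+s)})$ components and $\|f\|_{(s)}\le1$, such that for every $n\ge k$ and every invertible circulant $W$,*

$$
N(W)\ge c\,\mu^{-1/(1+s)}/\log(1/\mu).
$$

*(b) For every sufficiently large $n$ there is a scalar generating function, depending on $\mu$ and $n$ and with $\|\cdot\|_{(s)}$-norm at most 1, such that for every positive function $\varphi$,*

$$
N(\varphi(C))\ge c\,\mu^{-1/(1+s)}/\log^3(1/\mu).
$$

**Proof:** Write $H=\log(1/\mu)$.

(a) Put $R=\lfloor\mu^{-1/(1+s)}/H\rfloor$, $k=\lceil2R\log R\rceil+2$ and

$$
f_j(z)=\mu\big(e^{j/R}-e^{(j-1)/R}\big)^{1/2}z^{j-1},\qquad1\le j\le k .
$$

Then $\|f\|_\infty\le\mu e^{k/(2R)}\le5\mu R$, and $f$ has degree less than $k$. Hence $\|f\|_{(s)}\le5\mu R(1+k^s)=O(1/H)$, which is at most 1 for small $\mu$. The matrix $A=T_\mu^*T_\mu$ is diagonal, with entries

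$$
a_l=\mu^2\exp\big(\min\{k,n-l\}/R\big),\qquad0\le l<n .
$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the pencil $(A,W^*W)$, that is, the squared singular values of $T_\mu W^{-1}$. The cyclic shift $Z$ commutes with $W^*W$. So the pencil has the same eigenvalues when $A$ is replaced by

$$
ZAZ^*=\mathrm{diag}(a_{n-1},a_0,\dots,a_{n-2}).
$$

Let $A'=\mathrm{diag}(a_0,a_0,a_1,\dots,a_{n-2})$, and let $\lambda_l'$ be the ordered eigenvalues of $(A',W^*W)$. The matrix $A'-ZAZ^*$ is positive semidefinite of rank one, so interlacing gives $\lambda_l'\le\lambda_{l+1}$ for $l<n$. Also $A'\le e^{1/R}A$, so $\lambda_l'\le e^{1/R}\lambda_l$ for all $l$. On the other hand,

$$
\prod_{l=1}^n\frac{\lambda_l'}{\lambda_l}=\frac{\det A'}{\det A}=\frac{a_0}{a_{n-1}}=e^{(k-1)/R}.
$$

It follows that

$$
\prod_{l=1}^{n-1}\min\Big\{e^{1/R},\frac{\lambda_{l+1}}{\lambda_l}\Big\}\ge e^{(k-2)/R}\ge R^2 .\tag{12}
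$$

Set $\tilde\sigma_1=1$, and let $\tilde\sigma_{l+1}^2/\tilde\sigma_l^2$ be the $l$th factor in (12). Then $M=\tilde\sigma_n\ge R$, and consecutive $\tilde\sigma_l$ differ by at most $M/(2R)$. Thus every point of $[0,M]$ is within $M/R$ of some $\tilde\sigma_l$. Lemmas 8 and 6 give $N(W)\ge R/40$.

(b) We make $C$ a multiple of the identity. Put

$$
R=\lfloor\mu^{-1/(1+s)}/H^3\rfloor,\qquad h=R\mu,\qquad L=\lceil RH^2\rceil .
$$

For $t\ge0$, let $g_t(z)=\exp(\mathrm i t\,\mathrm{Re}\,z)$ and $\rho(t)=\inf_{\|x\|=1}\|\mathcal T(g_t)x\|$. The function $\rho$ is continuous and $\rho(0)=1$. For $x=e^{-\mathrm itz/2}$ we have $\mathcal T(g_t)x=1$ and $\|x\|^2\ge e^{t/2}/3$. Hence $\rho(t)\le\sqrt3\,e^{-t/4}$. We can therefore choose $t_j\in[0,4\log(2R)]$ with $\rho(t_j)=j/R$ for $1\le j\le R$. Since $|g_t|=1$, (7) gives

$$
\sigma_-(g_{t_j},R)=\Big(\frac{j^2+1}{R^2+1}\Big)^{1/2}\in\Big[\frac jR,\frac{j+1}R\Big].\tag{13}
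$$

Divide the circle into $R$ equal arcs, with cutoff functions $b_j$ as in Theorem 2, and set

$$
f(z)=h\exp\Big(\mathrm i\sum_{j=1}^Rt_jb_j(z)\,\mathrm{Re}\,z^L\Big).
$$

Then $|f|=h\le1$, and the $m$th derivative of $f$ is $O(h(LH)^m)$. By (10) and the bound $E_J(f)\le h$, we have $\|f\|_{(s)}=O(h(LH)^s)=O(H^{-3})$. This is at most $1/2$ for small $\mu$. The middle half of each arc has $L\ell\ge\pi H^2$, so (6) also holds for small $\mu$. By Lemma 4, each number in (13) is within $3\mu$ of $\Sigma(f)$.

Let $T$ be generated by the trigonometric polynomial $f^{(n)}$ with coefficients

$$
(1-|l|/n)^{-1}\sum_{q\in\mathbb Z}\hat f(l+qn),\qquad-n/2<l\le n/2 .
$$

Then $F_nf^{(n)}(\omega)=f(\omega)$, so $C=hI$. Every $\varphi(C)$ is therefore a scalar multiple of $C_\mu$, and $N(\varphi(C))=N(C_\mu)$. Since $f$ is smooth, $f^{(n)}\to f$ uniformly together with each derivative, and so $\|f^{(n)}\|_{(s)}\le1$ for large $n$. By Lemma 3, (13) and $\mu\le1/R$, every point of $[0,1]$ is within $6/R$ of a singular value of $T_\mu C_\mu^{-1}$ for large $n$. Lemma 6 gives $N(\varphi(C))\ge R/240$. □

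## 6 Concluding Remarks

For fixed $\mu$, the preconditioner $C_\mu$ clusters the singular values around 1 as $n\to\infty$, and $W_\nu$ in general does not. As $\mu\to0$ the worst-case ranking is nevertheless the opposite. For complex generating functions with $0<s\le1$, the bound for $W_\nu$ is the square root of the bound for $C_\mu$, up to a logarithm.

The requirement of large $n$ in Theorem 3 comes only from the Fejér mean. Suppose that it is replaced by the de la Vallée Poussin mean $2F_{2m}-F_m$ with $m=\lfloor n/2\rfloor$, which also uses only the entries of $T$. The error of this mean is at most $4E_m(f)$, so Lemma 1 holds with $\epsilon_J=6E_J(f)$. The bounds of Theorem 3 and of the complex case of Theorem 1 then hold for every $n\ge2$.

Two questions remain open. Theorem 4(a) uses many blocks and Theorem 4(b) restricts the preconditioner, so we have not excluded a smaller exponent for one block and an arbitrary circulant. Also, our upper bounds annihilate outliers exactly. We have not analyzed or tested how far rounding errors delay convergence without reorthogonalization.
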